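# Ties, percolation and the joint distribution of estimated q-values

Claude

*Autonomous unpublished manuscript*

**Summary.** Storey, Taylor and Siegmund showed that estimated q-values are simultaneously conservative as the number m of tests grows. We ask what their joint distribution is when m is fixed. For independent two-sided z-tests or t-tests with arbitrary effect sizes, we show that it is exactly that of the percolation thresholds of a random directed graph, apart from the common factor that estimates the null proportion. The Benjamini–Hochberg discoveries correspond, at all levels at once, to the vertices from which an open cycle can be reached. When every null hypothesis is true, the distribution is explicit. The number of distinct q-values then has the law of the birthday problem with m days, the sizes of the ties are exchangeable and the product of the adjusted p-values has an elementary distribution function. This case is least favourable in the mixture model, which gives a sharp finite sample form of simultaneous conservativeness. For large m, we show that the local proportion of distinct q-values is 1 minus the ratio of the q-value to the local false discovery rate. We also find the limiting law of the number of discoveries at the critical level.

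*Keywords*: Birthday problem; False discovery rate; Multiple comparisons; Percolation; Q-values; Random mappings

## 1. Introduction

A large testing problem is commonly reported as a list of q-values, from which the discoveries at any false discovery rate (FDR) can be read off. Let $p_1,\ldots,p_m$ be the p-values, with order statistics $p_{(1)}\le\dots\le p_{(m)}$, and put

$$Q_i=\min\{mp_{(s)}/s:\ p_{(s)}\ge p_i\},\qquad \hat\pi_0(\lambda)=\frac{\#\{j:p_j>\lambda\}}{m(1-\lambda)},\qquad 0\le\lambda<1. \tag{1}$$

The estimated q-value in equation (11) of Storey *et al.* (2004) is $\hat q_\lambda(p_i)=\hat\pi_0(\lambda)Q_i$. The $Q_i$ are the adjusted p-values of the Benjamini and Hochberg (1995) procedure (BH). Its rejection set $\mathcal R_\alpha=\{i:Q_i\le\alpha\}$ is the largest set $A$ for which

$$p_i\le\alpha|A|/m\qquad\text{for all } i\in A. \tag{2}$$

The finite sample results of Storey *et al.* (2004) concern an expectation at one threshold or one level. Their results on the whole list are asymptotic, and replace it by a deterministic curve. An actual list has a feature that neither description records: even when the p-values are all different, the q-values fall into blocks of equal values. We call such a block a *tie*, allowing ties of size 1. Ties are known to be very common (see Winkler *et al.* (2024), for example), and their number is the number of different non-empty rejection sets on offer. How many are there, and how large are they? More generally, what is the joint distribution of the list?

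Theorem 1 answers this through an identity in law with percolation on a random graph, which is summarized in Table 1. Theorem 2 uses the graph to compute the distribution when all null hypotheses are true, and theorem 3 turns this into sharp bounds when alternatives are present. Theorems 4 and 5 describe the list for large $m$, above and at the percolation threshold.

**Table 1.** Correspondence between multiple testing and percolation

| *Multiple testing* | *Random directed graph* |
|---|---|
| Hypothesis | Vertex |
| True null hypothesis | Vertex with one outgoing edge |
| Density of the p-value at 0 | Mean number of outgoing edges |
| Level $\alpha$ | Probability that an edge is open |
| BH discovery | Vertex with an open path to an open cycle |
| Tie | Vertices with the same bottleneck edge |

Exact distribution theory for the BH procedure is available one level at a time (Finner and Roters, 2002; Roquain and Villers, 2011). Neuvial (2008) proved central limit theorems at a fixed level, and Chi (2007) identified the critical level and studied the growth of the number of rejections there. Katsevich and Ramdas (2020) gave simultaneous bounds on the false discovery proportion. We know of no previous determination of the joint law of the q-values or of their ties.

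Several ingredients come from elsewhere. The proof of theorem 1 adapts the 'live edge' argument of Kempe *et al.* (2003) for threshold models of influence. They treated a growing set, whereas we treat a shrinking set at all levels together. Links between empirical distribution functions and trees are classical (see Stanley and Pitman (2002)), and Janson and Luczak (2007) used empirical distributions to study cores of random graphs. Once it is translated to the graph, theorem 2 is a close relative of results on records and random cutting in trees (Janson, 2006; Addario-Berry *et al.*, 2014), where the birthday law also occurs. For normal statistics, the complete monotonicity in proposition 1 is due to Elliott *et al.* (2022).

Section 2 states the results and Section 3 gives examples. The finite sample proofs are in Section 4 and the large sample proofs in Section 5.

## 2. Main results

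Multiplication by a positive estimate of the null proportion leaves the ties unchanged. The statements about ties therefore hold for every $\lambda$, even one that is chosen from the data.

### 2.1. The adjusted p-values are percolation thresholds

Call a density on $(0,1)$ *completely monotone* if it has the form

$$f(t)=\sum_{d\ge1}w_d\,d(1-t)^{d-1},\qquad w_d\ge0,\quad \sum_{d\ge1}w_d=1. \tag{3}$$

This is the density of the minimum of $D$ independent uniform variables, where $\Pr(D=d)=w_d$. A uniform p-value has $D=1$. The class is closed under mixing, and it contains the usual two-sided alternatives.

*Proposition 1.* The p-value of a two-sided z-test, or of a two-sided t-test on $\nu\ge2$ degrees of freedom, has a completely monotone density for every value of the non-centrality parameter.

Let $I$ be a set of hypotheses whose p-values have completely monotone densities. Independently of the data, we construct a graph on $\{1,\ldots,m\}$, with all choices made independently.

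*Step 1*: for each $i\in I$, draw $D_i$ from the weights in equation (3) for the density of $p_i$.

*Step 2*: draw $D_i$ edges out of $i$, each ending at a uniformly chosen vertex. Loops and repeated edges are allowed.

*Step 3*: give each edge a weight that is uniform on $(0,1)$. An edge is *open* at level $\alpha$ if its weight is at most $\alpha$.

Let $\mathcal C_\alpha$ be the largest set $A$ such that every $i\in A\cap I$ has an open edge into $A$ and every $i\in A\setminus I$ has $p_i\le\alpha|A|/m$. It exists because a union of such sets is another.

*Theorem 1.* Suppose that the $p_i$, $i\in I$, are independent of each other and of the remaining p-values. Then the processes $(\mathcal R_\alpha)_{0\le\alpha\le1}$ and $(\mathcal C_\alpha)_{0\le\alpha\le1}$ have the same law. In particular, if $I=\{1,\ldots,m\}$, then

$$(Q_i)_{i\le m}\ \overset{d}{=}\ \Big(\min_{\text{infinite paths from } i}\ \ \max_{\text{edges } e\text{ of the path}}\ \mathrm{weight}(e)\Big)_{i\le m}. \tag{4}$$

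Paths follow the directions of the edges and may revisit vertices. By proposition 1, identity (4) holds for independent two-sided z-tests or t-tests with any fixed effect sizes. We may instead take $I$ to be the set of true null hypotheses, in which case the alternative p-values can have any joint distribution.

If the p-values have a common density $f$, a vertex has on average $\alpha f(0+)$ open edges. The critical level $1/f(0+)$ of Chi (2007), below which the BH procedure has no asymptotic power, is thus the point at which this mean passes 1.

Finner and Roters (2001) observed that very small p-values can be used to induce other rejections, and Chen *et al.* (2025) studied adversarial changes to the p-values. The graph shows that manipulating a prespecified set has diminishing returns.

*Corollary 1.* Suppose that all the p-values are independent, with completely monotone densities. Let $g_i(A)$ be the probability that the BH procedure rejects hypothesis $i$ after the p-values in $A$ are replaced by 0. Then, for $A\subseteq A'$ and any $j$,

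$$g_i(A'\cup\{j\})-g_i(A')\le g_i(A\cup\{j\})-g_i(A).$$

### 2.2. The distribution when all null hypotheses are true

Let $a_1<\dots<a_K$ be the distinct values of the $Q_i$, and set $a_{K+1}=1$. Write $B_j=\{i:Q_i=a_j\}$, $n_j=|B_j|$ and $r_j=n_1+\dots+n_j$.

*Theorem 2.* Suppose that the p-values are independent and uniform. The probability that $(B_1,\ldots,B_K)$ equals a given ordered partition of $\{1,\ldots,m\}$, with block sizes $n_1,\ldots,n_k$, is

$$m^{-m}\prod_{j=1}^k n_j^{\,n_j-1}. \tag{5}$$

Conditionally on this partition, the variables $r_j\log(a_{j+1}/a_j)$, $j=1,\ldots,k$, are independent and standard exponential.

*Corollary 2.* Under the assumptions of theorem 2 the following hold.

(a) $K$ is distributed as the number of different birthdays seen before the first repeat, in a year of $m$ days:

$$\Pr(K\ge k)=\prod_{j=1}^{k-1}(1-j/m),\qquad 1\le k\le m.$$

(b) Given $K$, the sizes $n_1,\ldots,n_K$ are exchangeable. The unordered partition into ties has the same law as the partition of a uniform random mapping into the trees that are rooted at its cyclic points.

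(c) Let $T=-\sum_i\log Q_i$. Given $K$, the variable $2T$ is $\chi^2$ on $2K$ degrees of freedom. Unconditionally,

$$\Pr(T>x)=e^{-x}(1+x/m)^{m-1},\qquad x\ge0. \tag{6}$$

By part (b), the tie at the most significant q-value has the same size distribution as the tie at the least significant q-value. Results for random mappings also carry over. The ranked tie sizes, divided by $m$, converge in law to the ranked excursion lengths of a Brownian bridge (Aldous and Pitman, 1994). The expected proportion of hypotheses in the largest tie tends to about 0.48 (Flajolet and Odlyzko, 1990).

Part (c) says that Fisher's rule for combining p-values remains exact after BH adjustment, provided that the degrees of freedom count only distinct values.

### 2.3. Simultaneous conservativeness in finite samples

Now let the p-values be independent with common distribution function $F(t)=\pi_0t+(1-\pi_0)G_1(t)$, where $\pi_0>0$ and $G_1$ is continuous with $G_1(0)=0$. The true q-value is $q(t)=\inf_{t\le s\le1}\pi_0s/F(s)$. We measure the relative understatement of the whole list by

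$$\Delta=\frac1m\sum_{i=1}^m\log^+\Big\{\frac{q(p_i)}{\hat\pi_0Q_i}\Big\},$$

where $\hat\pi_0$ is any positive estimate and $\log^+x=\max(\log x,0)$.

*Theorem 3.* In this mixture model the following hold for every $m$.

(a) For all $\varepsilon\ge0$,

$$\Pr\{\Delta>\log^+(\pi_0/\hat\pi_0)+\varepsilon\}\le e^{-m\varepsilon}(1+\varepsilon)^{m-1},$$

with equality if $F$ is uniform and $\hat\pi_0=\pi_0$.

(b) If $F(t)/t$ is non-increasing, the partition into ties refines a partition that has the law in theorem 2. In particular, $K$ is stochastically at least as large as the birthday variable.

Theorem 7 of Storey *et al.* (2004) allows weak dependence, but it is asymptotic and excludes p-values below a fixed $\delta>0$. Under independence, part (a) includes every p-value and measures error on the relative scale, which matters for small q-values.

### 2.4. Ties and discoveries in large samples

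We keep the mixture model of Section 2.3, with $F$ fixed. When $F$ has density $f$, define

$$\rho(t)=\frac{tf(t)}{F(t)}.$$

If $\rho<1$ on $(0,1)$, as happens when $f$ is strictly decreasing, then $t/F(t)$ is strictly increasing. In that case $\rho(t)$ is the ratio of $q(t)$ to the local false discovery rate $\pi_0/f(t)$.

*Theorem 4.* Suppose that $f$ is continuous and $\rho<1$ on $(0,1)$. Fix $0<t_1<t_2<1$, and let $K_n$ be the number of ties of size $n$ whose adjusted p-value lies between $t_1/F(t_1)$ and $t_2/F(t_2)$. Then, in probability as $m\to\infty$,

$$\frac1m\sum_{n\ge1}K_n\to\int_{t_1}^{t_2}(1-\rho)\,dF,\qquad\quad \frac{K_n}{m}\to\int_{t_1}^{t_2}(1-\rho)\,\frac{e^{-n\rho}(n\rho)^{n-1}}{n!}\,dF .$$

Locally, therefore, the tie sizes follow a Borel distribution with mean $1/(1-\rho)$. Long ties mark the parts of the list where the q-value is close to the local false discovery rate.

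Our last result concerns the critical level, at which the hypotheses of theorems 4 and 5 of Storey *et al.* (2004) fail. Write $\pi_0(\lambda)=\{1-F(\lambda)\}/(1-\lambda)$.

*Theorem 5.* Suppose that $F(t)/t$ is non-increasing and that $F(t)=ct\{1-bt^\gamma+o(t^\gamma)\}$ as $t\downarrow0$, for positive constants $b$, $c$ and $\gamma$. Fix $\lambda$ and put

$$N=\{(mc)^\gamma/b\}^{2/(2\gamma+1)},\qquad \alpha_m(x)=\frac{\pi_0(\lambda)}{c}\,(1+xN^{-1/2}).$$

Then, jointly for any finite set of real $x$,

$$\frac{\#\{i:\hat q_\lambda(p_i)\le\alpha_m(x)\}}{N}\ \overset{d}{\to}\ \sup\{u\ge0:\ W(u)+xu-u^{1+\gamma}\ge0\}, \tag{7}$$

where $W$ is a standard Brownian motion. Moreover, for any $0<v<v'$, the probability that all ranks between $vN$ and $v'N$ belong to one tie has a positive lower limit.

For $\gamma=1$, the process in expression (7) is Brownian motion with parabolic drift, as in the critical random graph (Aldous, 1997).

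## 3. Examples

### 3.1. The number and size of ties

With $m=3000$ true null hypotheses, corollary 2 gives about 68 distinct q-values on average. The largest tie contains on average nearly half of the list. For the same $m$, the bound in theorem 3(a) is about 0.025 at $\varepsilon=0.05$, whatever the alternative distribution.

Next take one-sided tests of $N(0,1)$ against $N(2,1)$ with $\pi_0=0.8$, the mixture version of an example of Storey *et al.* (2004). At a statistic of 3, the q-value is 0.033 and the local false discovery rate is 0.068. By theorem 4, a long list has about 52 distinct q-values per 100 hypotheses in this region.

For two-sided t-tests with a fixed non-zero effect, theorem 5 applies with $\gamma=2/\nu$ (see Section 4.1). Then $N$ is of order $m^{4/(\nu+4)}$. A comparison of three samples with three has $\nu=4$, so ties of order $\sqrt m$ occur near the top of the list.

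### 3.2. Combining adjusted p-values

Equation (6) gives an exact p-value for the hypothesis that all null hypotheses are true:

$$P_Q=e^{-T}(1+T/m)^{m-1}.$$

It is non-decreasing in each $p_i$, so it is also valid for independent conservative p-values. Let $P_F$ be Fisher's p-value, based on $X=-\sum_i\log p_i$. For every data set,

$$P_Q\le e\sqrt m\,P_F. \tag{8}$$

To see this, note that the $r$th smallest $Q_i$ is at most $mp_{(r)}/r$, so $T\ge X-\log(m^m/m!)\ge X-m$. Put $y=\max(X,m)$. Then $P_Q\le e^{m-y}(y/m)^{m-1}$, whereas $P_F\ge e^{-y}y^{m-1}/(m-1)!$. The ratio of these bounds is $e^m m!/m^m\le e\sqrt m$.

Thus, whenever $P_F$ decays exponentially in $m$, $P_Q$ decays at no smaller an exponential rate. The converse fails. If half of the p-values equal $1/4$ and the rest equal 1, then $X=m\log2$ and $P_F\to1$, but $T=(m/2)\log 2$ and $P_Q$ is exponentially small.

## 4. Finite sample proofs

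### 4.1. Proof of proposition 1

Let $Z$ be the test statistic and $\mu$ its non-centrality. For the z-test put $u=|Z|$. The reciprocal of the null density of $u$ and the likelihood ratio of $u$ are respectively

$$\psi(u)=(\pi/2)^{1/2}e^{u^2/2},\qquad L(u)=e^{-\mu^2/2}\cosh(\mu u).$$

For the t-test put $u=|Z|/(\nu+Z^2)^{1/2}$, so that $u^2$ has a non-central beta distribution. With $\mathrm B$ denoting the beta function,

$$\psi(u)=\tfrac12\mathrm B(\tfrac12,\tfrac\nu2)(1-u^2)^{1-\nu/2},\qquad L(u)=e^{-\mu^2/2}\sum_{j\ge0}\frac{(\mu^2/2)^j}{j!}\,\frac{\mathrm B(\frac12,\frac\nu2)}{\mathrm B(j+\frac12,\frac\nu2)}\,u^{2j}.$$

In both cases $\psi$ and $L$ are power series with non-negative coefficients. This is where $\nu\ge2$ is used.

Let $u(s)$ be the null quantile function of $u$. Then $u(0)=0$, $u'(s)=\psi\{u(s)\}$ and the p-value density satisfies $f(1-s)=L\{u(s)\}$. The $n$th derivative of this function of $s$ is $(\psi\,d/du)^nL$ evaluated at $u(s)$, which is non-negative.

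By Bernstein's theorem, a function on $[0,1)$ whose derivatives of all orders are non-negative equals its Maclaurin series (Feller (1971), section VII.2). Hence $f(t)=\sum_{n\ge0}c_n(1-t)^n$ with $c_n\ge0$. Take $w_d=c_{d-1}/d$. These weights sum to $\int_0^1f=1$. □

For the t-test with $\mu\ne0$, $L$ is entire, $L'(1)>0$ and the p-value is asymptotic to a multiple of $(1-u)^{\nu/2}$ as $u\uparrow1$. Thus $f(0+)-f(t)$ is asymptotic to a positive multiple of $t^{2/\nu}$, as used in Section 3.1.

### 4.2. Proof of theorem 1

Condition on the p-values outside $I$. For the data, say that $i$ *passes* $(\alpha,A)$ if $p_i\le\alpha|A|/m$. For the graph, use the same definition when $i\notin I$, and say that $i\in I$ passes if it has an edge into $A$ that is open at level $\alpha$. The two models share three properties.

(i) If $i$ passes $(\alpha,A)$, then it passes $(\alpha',A')$ whenever $\alpha'\ge\alpha$ and $A'\supseteq A$.

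(ii) The families of passing events for different $i$ are independent.

(iii) The passing probabilities agree. Indeed, for $i\in I$ the probability in the graph is $1-E[(1-\alpha|A|/m)^{D_i}]$, which equals $\Pr(p_i\le\alpha|A|/m)$ by equation (3).

Fix levels $\alpha_1>\dots>\alpha_l$, and let $\beta_1,\ldots,\beta_{lm}$ list them in this order with each repeated $m$ times. In either model define

$$A_0=\{1,\ldots,m\},\qquad A_s=\{i\in A_{s-1}: i\text{ passes }(\beta_s,A_{s-1})\}.$$

If every member of a set $A$ passes $(\alpha_j,A)$, then property (i) and induction give $A\subseteq A_s$ for all $s\le jm$. During the $m$ steps at level $\alpha_j$, the sequence either stops changing or becomes empty. So $A_{jm}$ is itself such a set, and is the largest. It is therefore $\mathcal R_{\alpha_j}$ for the data and $\mathcal C_{\alpha_j}$ for the graph.

Now fix sets $\{1,\ldots,m\}=H_0\supseteq H_1\supseteq\dots\supseteq H_{lm}$. Let $\Omega_{i,s}$ be the event that $i$ passes $(\beta_s,H_{s-1})$, with $\Omega_{i,0}$ the sure event and $\Omega_{i,lm+1}$ empty. By property (i), these events decrease in $s$. If $s(i)$ is the last $s$ with $i\in H_s$, then

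$$\{A_s=H_s\text{ for all }s\}=\bigcap_{i=1}^m\big(\Omega_{i,s(i)}\setminus\Omega_{i,s(i)+1}\big).$$

By property (ii), this event has probability $\prod_i\{\Pr(\Omega_{i,s(i)})-\Pr(\Omega_{i,s(i)+1})\}$. By property (iii), the product is the same in both models. The finite dimensional distributions therefore agree, and they determine the joint law of the levels at which the $m$ indices enter.

If $I$ contains every vertex, then $\mathcal C_\alpha$ is the set of vertices from which an infinite open path starts. This gives identity (4). □

### 4.3. Proof of corollary 1

Construct the graph with edges out of every vertex. Let $O_i$ be the set of vertices that can be reached from $i$ along open edges, including $i$ itself. Apply theorem 1 with $I$ the complement of $A$, ignoring the edges out of $A$. It shows that $g_i(A)$ is the probability that either an infinite open path starts at $i$ or $O_i$ meets $A$. Hence

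$$g_i(A\cup\{j\})-g_i(A)=\Pr(\text{no infinite open path starts at }i,\ O_i\cap A=\emptyset,\ j\in O_i).$$

The right-hand side is non-increasing in $A$. □

### 4.4. Proof of theorem 2

Here each vertex has one edge. The graph is a uniform random mapping $\sigma$ with independent uniform weights $\xi_i$. By identity (4), we may take $Q_i$ to be the largest weight on the orbit $i,\sigma(i),\sigma^2(i),\ldots$. The weights are almost surely distinct.

We claim that the ties are $B_1,\ldots,B_k$, with values $a_1<\dots<a_k$, if and only if the following hold for each $j$.

(i) One vertex $\ell_j\in B_j$ has weight $a_j$, and the other vertices of $B_j$ have smaller weights.

(ii) The edges out of $B_j\setminus\{\ell_j\}$ form a tree on $B_j$ that is directed towards $\ell_j$.

(iii) $\sigma(\ell_j)\in B_1\cup\dots\cup B_j$.

For necessity, let $\ell_j$ be the vertex of weight $a_j$. The orbit of each $i\in B_j$ contains $\ell_j$ and no larger weight. Every vertex on the path from $i$ to $\ell_j$ has the same property, and so lies in $B_j$. This gives conditions (i) and (ii). Condition (iii) holds because $Q_{\sigma(\ell_j)}\le Q_{\ell_j}$. Conversely, under these conditions an orbit that starts in $B_j$ visits $\ell_j$ and stays in $B_1\cup\dots\cup B_j$, so its largest weight is $a_j$.

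By Cayley's formula there are $n_j^{n_j-1}$ rooted trees on $B_j$, and there are $r_j$ choices of $\sigma(\ell_j)$. Each mapping has probability $m^{-m}$. The partition and the values therefore have joint density

$$m^{-m}\prod_{j=1}^k n_j^{\,n_j-1}\,r_j\,a_j^{\,n_j-1},\qquad 0<a_1<\dots<a_k<1.$$

Put $e_j=r_j\log(a_{j+1}/a_j)$. This triangular change of variables maps the region onto $(0,\infty)^k$ and has absolute Jacobian $\prod_j r_j/a_j$. Summation by parts gives

$$\sum_je_j=-\sum_jn_j\log a_j. \tag{9}$$

The density thus becomes $m^{-m}\prod_jn_j^{n_j-1}\exp(-\sum_je_j)$, which proves both assertions. □

### 4.5. Proof of corollary 2

The sum of $\prod_jn_j^{n_j-1}$ over unordered partitions into $k$ blocks counts the forests of $k$ rooted trees on $m$ labelled vertices. There are $\binom mk km^{m-k-1}$ of these. Write $(m)_k=m(m-1)\cdots(m-k+1)$. Then expression (5) gives

$$\Pr(K=k)=\frac{k\,(m)_k}{m^{k+1}}=\frac{(m)_k}{m^k}-\frac{(m)_{k+1}}{m^{k+1}},$$

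and part (a) follows.

Expression (5) is symmetric in the blocks, which gives exchangeability. A mapping is specified by a rooted forest together with a permutation of its roots. Hence $k!\prod_jn_j^{n_j-1}$ mappings have a given partition into trees, which completes part (b).

By equation (9), given $K$ the variable $T$ is a sum of $K$ independent standard exponential variables. Therefore

$$\Pr(T>x)=\sum_{l\ge0}\Pr(K>l)\,\frac{e^{-x}x^l}{l!}=e^{-x}\sum_{l=0}^{m-1}\binom{m-1}{l}\Big(\frac xm\Big)^l,$$

which is equation (6). □

### 4.6. Proof of theorem 3

The variables $U_i=F(p_i)$ are independent and uniform, and have the same ranks as the $p_i$. Let $Q_i^0\le1$ be their adjusted values. If $p_i$ has rank $r$, then

$$\pi_0Q_i=\min_{s\ge r}\Big\{\frac{\pi_0p_{(s)}}{F(p_{(s)})}\,\frac{mU_{(s)}}{s}\Big\}\ge q(p_i)\,Q_i^0 .$$

It follows that $\Delta\le\log^+(\pi_0/\hat\pi_0)-m^{-1}\sum_i\log Q_i^0$, with equality in the case stated. Equation (6) now gives part (a).

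Ranks $r$ and $r+1$ lie in different ties exactly when $p_{(s)}/p_{(r)}>s/r$ for all $s>r$. If $F(t)/t$ is non-increasing, then $p_{(s)}/p_{(r)}\ge U_{(s)}/U_{(r)}$. Ranks that are separated by $Q^0$ are consequently separated by $Q$, which proves part (b). □

## 5. Large sample proofs

### 5.1. Proof of theorem 4

We run time backwards, as Storey *et al.* (2004) did, but we index it by the level. Put $k_\alpha=|\mathcal R_\alpha|$ and $\tau_\alpha=\alpha k_\alpha/m$.

For a set $A$ of size $k$, the event $\{\mathcal R_\alpha=A\}$ imposes two separate conditions. The p-values in $A$ are at most $\alpha k/m$, and the $j$th smallest p-value outside $A$ exceeds $\alpha(k+j)/m$ for every $j$. On this event the p-values outside $A$ determine $\mathcal R_\beta$ for all $\beta\ge\alpha$. Given this history, the p-values in $A$ are therefore independent draws from $F$ conditioned on $[0,\tau_\alpha]$.

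As the level decreases, the next jump occurs at $m\max_{i\in A}p_i/k$. The jump intensity at level $\alpha$ is thus

$$\frac{d}{d\alpha}\log\{F(\alpha k/m)^k\}\Big|_{k=k_\alpha}=\frac{k_\alpha\,\rho(\tau_\alpha)}{\alpha}.$$

At a jump, one p-value equals $\tau_\alpha$ and the other $k_\alpha-1$ are independent with the conditional law above. By condition (2), the jump size is the least $n\ge1$ such that at most $n-1$ of these others exceed $\tau_\alpha-n\alpha/m$. Let $b_{n,m}(\alpha)$ be the conditional probability that this size is $n$.

Each jump is a tie. With $\alpha_j=t_j/F(t_j)$, the count $K_n$ therefore has compensator

$$\Lambda_n=\int_{\alpha_1}^{\alpha_2}k_\alpha\,\rho(\tau_\alpha)\,b_{n,m}(\alpha)\,\frac{d\alpha}{\alpha}.$$

The compensator is continuous, so $E[(K_n-\Lambda_n)^2]=E[K_n]\le m$. It remains to find the limit of $\Lambda_n/m$.

Let $t(\alpha)$ solve $t/F(t)=\alpha$. The function $\alpha F(t)-t$ is positive on $(0,t(\alpha))$ and negative on $(t(\alpha),1]$. Since $\tau_\alpha$ is the last point at which its empirical version is non-negative, the Glivenko–Cantelli theorem gives $\tau_\alpha\to t(\alpha)$ almost surely. Consequently $k_\alpha/m\to F\{t(\alpha)\}$. Both convergences are uniform on $[\alpha_1,\alpha_2]$, because the functions are monotone and the limits are continuous.

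Consider the $n$ consecutive intervals of length $\alpha/m$ immediately below $\tau_\alpha$. The numbers of the other p-values in them are multinomial. Uniformly in $\alpha$, their law converges to that of independent Poisson variables with mean $\rho=\rho\{t(\alpha)\}$. The hitting time theorem for random walks with steps of at least $-1$ then gives

$$b_{n,m}(\alpha)\to\frac1n\Pr\{\mathrm{Poisson}(n\rho)=n-1\}=\frac{e^{-n\rho}(n\rho)^{n-1}}{n!}.$$

Finally, substitute $\alpha=t/F(t)$. Then $d\alpha/\alpha=\{1-\rho(t)\}\,dt/t$ and $F(t)\rho(t)/t=f(t)$, which gives the stated limit of $K_n/m$. The same argument, with $b_{n,m}$ replaced by 1, counts all the ties. □

### 5.2. Proof of theorem 5

Let $S_k$ be the partial sums of independent standard exponential variables, with $S_0=0$. We may take $p_{(k)}=F^{-1}(S_k/S_{m+1})$. Put $\beta=\alpha_m(x)/\hat\pi_0(\lambda)$, which tends in probability to $1/c<1$. On the event $\{\beta<1\}$, the number of discoveries is

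$$J_m(x)=\max\{0\le k\le m:\ S_k\le S_{m+1}F(\beta k/m)\}.$$

Write $F(t)=ct\{1-h(t)\}$, where $h$ is non-decreasing and $h(t)\sim bt^\gamma$. For $u=k/N$ define

$$Y_m(u)=\frac{S_{m+1}F(\beta k/m)-S_k}{\sqrt N}=\frac{k-S_k}{\sqrt N}+u\,d_m(u),$$

where

$$d_m(u)=\sqrt N\Big[\frac{c\beta S_{m+1}}{m}\{1-h(\beta uN/m)\}-1\Big].$$

Both $S_{m+1}/m$ and $\hat\pi_0(\lambda)/\pi_0(\lambda)$ are $1+O_p(m^{-1/2})$, and $N=o(m)$. Hence

$$c\beta S_{m+1}/m=1+\{x+o_p(1)\}N^{-1/2}.$$

By the choice of $N$, we also have $b\{N/(mc)\}^\gamma=N^{-1/2}$. It follows that $d_m(u)\to x-u^\gamma$ in probability, uniformly on compact sets. By Donsker's theorem, $Y_m$ converges weakly on compact sets to

$$Y(u)=W(u)+xu-u^{1+\gamma},$$

with the same $W$ for every $x$.

We next exclude large values of $u$. Choose $M$ with $x-M^\gamma<-2$. Since $d_m$ is non-increasing, with probability tending to 1 we have $d_m(u)\le-1$ for all $u\ge M$. On that event, $Y_m(k/N)\ge0$ with $k\ge MN$ requires $1-S_k/k\ge N^{-1/2}$. Doob's inequality for the reversed martingale $S_k/k$ gives

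$$\Pr\Big(\sup_{k\ge MN}|1-S_k/k|\ge N^{-1/2}\Big)\le\frac1M .$$

The limit process satisfies $Y(u)\to-\infty$ almost surely.

For $v>0$, the event $\{J_m(x)\ge vN\}$ equals $\{\max_{u\ge v}Y_m(u)\ge0\}$. For $M>v$, the variable $\max_{v\le u\le M}Y(u)$ has no atom, because it is the sum of the normal variable $Y(v)$ and an independent variable. Letting $m\to\infty$ and then $M\to\infty$ gives

$$\Pr\{J_m(x)\ge vN\}\to\Pr\Big\{\max_{u\ge v}Y(u)\ge0\Big\}.$$

The same argument applies to the intersection of these events over finitely many pairs $(x,v)$. This proves result (7).

For the last assertion, suppose that $Y_m$ is negative on $[v,v']$ and positive at some point of $(v',v'+1]$. Then $mp_{(k)}/k>\beta$ for every rank $k$ between $vN$ and $v'N$, and some later rank has ratio at most $\beta$. By definition (1), all these ranks belong to one tie. The set of paths with $\max_{[v,v']}Y<0<Y(v'+1)$ is open and has positive probability under the law of $Y$. The portmanteau theorem completes the proof. □

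## 6. Discussion

Under independence, the familiar features of a list of q-values are features of one random graph. Its ties are the sets of vertices that depend on a common edge. Its critical level is a percolation threshold, and in the absence of signal its law is that of a weighted random mapping.

The results have two limitations. First, identity (4) requires completely monotone densities. One-sided normal alternatives do not have this form, so they are covered by theorem 1 only with $I$ the set of true null hypotheses. Theorems 3–5 do not use complete monotonicity.

Second, independence cannot be replaced by the weak dependence of Storey *et al.* (2004). Ties depend on spacings of order $1/m$, which the limit of the empirical distribution function does not determine. For example, a random permutation of $\{1/m,2/m,\ldots,1\}$ has a uniform limit and gives $K=1$. We have not determined the law of the ties for correlated statistics.
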